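\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bpsi}{{\bm\psi}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Asymptotically Efficient Range-Difference Localization with Vanishing Gaussian Sensor Position Errors: A Sharp Threshold}
\author{Claude}
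\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study source localization from $m$ range differences with Gaussian noise of unknown variance. When the sensor positions are exact, Zeng, Mu, Shi, Chen, and Wu attain the Cram\'er--Rao lower bound (CRLB) asymptotically in $O(m)$ time. We determine how inexact the positions may be. Each position is observed with an independent isotropic Gaussian error of known standard deviation $\tau_m\to0$. The sensors are bounded, and their sample distribution tends to a limit that identifies the source and has nonsingular Fisher information. We show that the optimal asymptotic covariance is governed by the radius $\rho=\lim(2/\pi)\tau_m\sqrt{\log m}\in[0,\infty]$. A sensor farther than $\rho$ from the source keeps all its information, and a closer sensor loses an explicit rank-one part. We give an $O(m)$-time two-step estimator that attains this covariance whenever the limiting distribution has no mass at the source or at distance exactly $\rho$ from it. We also prove a matching local minimax lower bound over all bounded deployments with the same limit. Thus, for sensors away from the source, the CRLB survives position errors up to order $(\log m)^{-1/2}$, with a sharp constant, although the bias of least squares matters already at order $m^{-1/4}$. The case $\tau_m=0$ gives the efficiency theorem of Zeng \emph{et al.} under a weaker geometric condition.
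\end{abstract}

\section{Introduction}
A source that is not synchronized with a sensor network can be located from the time differences of arrival (TDOA) of its signal, or equivalently from range differences. The likelihood of these measurements is not concave. Classical methods therefore square the measurement equations and solve a linear problem \cite{chan}, and then reduce the resulting bias by a small-noise expansion \cite{ho12}.

Zeng \emph{et al.}~\cite{zeng} treated a fixed noise level and a growing number $m$ of measurements. They assumed i.i.d.\ Gaussian noise of unknown variance and a limiting sensor distribution that lies on no conic or quadric. Their main result is that a bias-eliminated linear estimate followed by one Gauss--Newton (GN) iteration attains the Cram\'er--Rao lower bound (CRLB) asymptotically in $O(m)$ time. There are parallel results for ranges \cite{range}, signal strengths \cite{rss}, and angles of arrival \cite{aoa}. The uniqueness question for noise-free data is analyzed in \cite{bk23,bk26}.

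The theorem of \cite{zeng} takes the sensor positions to be exact. In a large network, or on a moving platform, they are measured too. Ho \emph{et al.}~\cite{ho07} derived the CRLB with position errors and reached it for small noise, and Chen \emph{et al.}~\cite{chen} reduced the bias by a second-order analysis. In statistics this is an errors-in-variables problem. Corrected scores \cite{stef,naka} give consistent and asymptotically normal fits of conics and quadrics \cite{kukush,shklyar}. The estimators of Tsiatis and Ma \cite{tsiatis} are efficient when a working model for the unobserved design is correct. Evdokimov and Zeleneev \cite{ez} correct general moment conditions to a finite order, which handles errors that shrink polynomially with the sample size. To our knowledge, no earlier result determines when the conclusion of \cite{zeng} remains attainable, or what replaces it otherwise.

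We answer both questions for isotropic Gaussian position errors of known level $\tau_m\to0$. The CRLB with position errors then tends to the exact-position CRLB, which suggests that nothing is lost. This turns out to depend on the size of $\tau_m\sqrt{\log m}$. The noise-free pairs of position and range difference lie on one half of a double cone, and each has a mirror image on the other half. No sensor can produce a mirror image. After Gaussian blurring, however, a signed combination of sensors on the far side of the source can imitate it. Such a combination can be hidden in a vanishing fraction of the deployment when the original sensor is within about $(2/\pi)\tau_m\sqrt{\log m}$ of the source. Beyond that distance a suitable filter removes its effect.

Several tools are borrowed. The two-step scheme follows \cite{zeng}, and we analyze it by Le Cam's discretization \cite[Sec.~5.7]{vdv}. Removing Gaussian bias by adding imaginary noise is due to Stefanski and coauthors \cite{stef,novick}. Our filter is a minimum-phase filter, obtained from the classical gain--phase relation \cite{bode,pw}. Lower bounds from nearly indistinguishable Gaussian mixtures appear in \cite{lns,cailow}. The contributions of this paper are the following.
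\begin{enumerate}
\item[$(i).$] We construct an $O(m)$-time estimator with an explicit asymptotic covariance $\bV_\rho$, where $\rho=\lim(2/\pi)\tau_m\sqrt{\log m}$ (Theorem~\ref{th:upper}). It needs an identifiable, nonsingular limiting deployment with no mass at the source or at distance exactly $\rho$ from it. Taking $\tau_m=0$ extends the main result of \cite{zeng} to more geometries and to every dimension $n\ge2$.
\item[$(ii).$] We prove that no estimator improves on $\bV_\rho$ in the local minimax sense over bounded deployments with the same limit (Theorem~\ref{th:lower}).
\item[$(iii).$] We deduce the threshold on $\tau_m$, including its constant, up to which the exact-position CRLB is attainable (Corollary~\ref{cor}).
\end{enumerate}

{\bf Notations:} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\jmath=\sqrt{-1}$. The $\mathcal N(0,\tau^2)$ density is $\varphi_\tau$, and $\hat w(k)=\int w(r)e^{-\jmath kr}dr$. A signed measure $\nu$ has variation $|\nu|$ and norm $\|\nu\|_1=|\nu|(\R)$. The Hermite polynomials are ${\rm He}_k(\xi)=\E(\xi+\jmath W_0)^k$ with $W_0\sim\mathcal N(0,1)$. They are orthogonal under $\mathcal N(0,1)$, with squared norms $k!$. The letter $C$ denotes constants independent of $m$, and $m$ is taken large throughout.

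\section{The Optimal Asymptotic Covariance}
\subsection{Problem formulation}
Fix $n\ge2$. The reference sensor defines the origin of $\R^n$. Put $f(\ba,\bx)=\|\ba-\bx\|-\|\bx\|$. For sensors at $\ba_1,\dots,\ba_m$ we observe $\by_i=(\bb_i,d_i)$, where
\begin{equation}\label{model}
\bb_i=\ba_i+\tau_m\be_i,\qquad d_i=f(\ba_i,\bx)+\sigma\xi_i .
\end{equation}
The parameter $\bth=(\bx,\sigma^2)$ and the $\ba_i$ are unknown. We work near a point $\bth^o=(\bx^o,\sigma_o^2)$ with $\bx^o\ne0$ and $\sigma_o>0$. The model of \cite{zeng} is the case $\tau_m=0$.

\begin{assumption}\label{as:noise}
The vectors $(\be_i,\xi_i)$ are i.i.d.\ $\mathcal N(0,{\bf I}_{n+1})$. The level $\tau_m\ge0$ is known and tends to zero, and the limit
\[
\rho=\lim_{m\to\infty}\frac2\pi\,\tau_m\sqrt{\log m}\in[0,\infty]
\]
exists.
\end{assumption}

\begin{assumption}\label{as:dep}
The positions $\ba_1,\dots,\ba_m$ are deterministic and may depend on $m$. They lie in a bounded set independent of $m$. Their sample distribution converges weakly to a measure $\mu$ with $\mu(\{\bx^o\})=0$.
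\end{assumption}

We call such an array a \emph{$\mu$-deployment}. Our estimator knows neither $\mu$ nor the bounded set. Define
\[
\bg(\ba)=\nabla_\bx f(\ba,\bx^o)=\frac{\bx^o-\ba}{\|\bx^o-\ba\|}-\frac{\bx^o}{\|\bx^o\|},\qquad \bM=\E_\mu[\bg\bg^\top].
\]
The conditions $\bx^o\ne0$ and $\mu(\{\bx^o\})=0$ make $\bM$ well defined, and they are implicit in \cite{zeng}. The exact-position CRLB, multiplied by $m$, tends to $\sigma_o^2\bM^{-1}$.

\begin{assumption}\label{as:geo}
The matrix $\bM$ is nonsingular, and for every $\epsilon>0$,
\[
\inf_{\|\bx-\bx^o\|\ge\epsilon}\E_\mu\big[(f(\ba,\bx)-f(\ba,\bx^o))^2\big]>0 .
\]
\end{assumption}

This is weaker than the condition \cite[Assumption~5]{zeng} used for the estimator there.

\begin{lemma}
Assumption~\ref{as:geo} holds if $\mu$ is not concentrated on a quadric, possibly degenerate. The converse is false.
\end{lemma}
\begin{proof}
Write $f^o=f(\ba,\bx^o)$. The polynomial
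\begin{equation}\label{q}
q_\bx(\ba,d)=(d+\|\bx\|)^2-\|\ba-\bx\|^2=d^2-\|\ba\|^2+2\|\bx\|d+2\bx^\top\ba
\end{equation}
vanishes at $d=f(\ba,\bx)$. If the infimum is zero, a minimizing sequence has a subsequence that either converges to some $\bx\ne\bx^o$ or escapes to infinity in a unit direction $\bv$. In the first case, \eqref{q} gives $(\bx-\bx^o)^\top\ba+(\|\bx\|-\|\bx^o\|)f^o=0$ for $\mu$-almost every $\ba$. In the second, $\bv^\top\ba+f^o=0$. If $\bM\bv=0$, multiplying $\bv^\top\bg=0$ by $\|\ba-\bx^o\|$ gives $\bv^\top\ba+f^o\bv^\top\bx^o/\|\bx^o\|=0$.

Each failure therefore gives a relation $\bv^\top\ba+cf^o=0$ with $\bv\ne0$. Hence $c^2\|\ba-\bx^o\|^2=(c\|\bx^o\|-\bv^\top\ba)^2$, which is a nontrivial quadratic equation because $n\ge2$.

For the converse, let $\mu$ be uniform on the sphere with center $\bx^o$ through the origin. Then $f^o=0$, and no such relation holds.
\end{proof}

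\subsection{Main results}
For $\ba\ne\bx^o$ let $r=\|\ba-\bx^o\|$ and $\beta=2r/\sigma_o$. With exact positions, the score of one measurement for $\bth$ is
\[
\bs(\ba,\xi)=\begin{bmatrix}\xi\,\bg/\sigma_o\\(\xi^2-1)/(2\sigma_o^2)\end{bmatrix}.
\]
The noise-free pair $(\ba,r-\|\bx^o\|)$ has the \emph{mirror image} $(\ba,-r-\|\bx^o\|)$, the other root of $q_{\bx^o}(\ba,\cdot)$. The likelihood ratio of the mirror image to the true pair is $L=e^{-\beta\xi-\beta^2/2}$. For $\xi\sim\mathcal N(0,1)$,
\[
\E(L-1)^2=e^{\beta^2}-1,\qquad
\bu:=\E[\bs(L-1)]=\begin{bmatrix}-\beta\bg/\sigma_o\\ \beta^2/(2\sigma_o^2)\end{bmatrix}.
\]
For the sensors with $r<\rho$, we remove the component of the score along $L-1$:
\begin{equation}\label{S}
\bS(\ba,\xi)=\bs(\ba,\xi)-{\bf 1}_{\{r<\rho\}}\frac{\bu\,(L-1)}{e^{\beta^2}-1},
\end{equation}
and we set $\bS(\bx^o,\xi)=0$. The remaining information is
\begin{equation}\label{F}
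\bF_\rho=\E_\mu\E[\bS\bS^\top]=
\begin{bmatrix}\bM/\sigma_o^2&0\\0&1/(2\sigma_o^4)\end{bmatrix}
-\E_\mu\left[{\bf 1}_{\{r<\rho\}}\frac{\bu\bu^\top}{e^{\beta^2}-1}\right].
\end{equation}
The functions $\xi$, $\xi^2-1$, $L-1$ are linearly independent. So $\bv^\top\bS=0$ forces $\bv^\top\bs=0$, and $\bF_\rho$ is nonsingular whenever $\bM$ is. Let $\bV_\rho$ be the upper left $n\times n$ block of $\bF_\rho^{-1}$.

\begin{theorem}[Attainability]\label{th:upper}
Let Assumptions~\ref{as:noise}--\ref{as:geo} hold, and suppose that $\mu\{\ba:\|\ba-\bx^o\|=\rho\}=0$. If the true parameter is $\bth_m=(\bx_m,\sigma_m^2)=\bth^o+O(m^{-1/2})$, then the estimator $\hat\bx_m$ of Section~\ref{sec:two} satisfies
\[
\sqrt m(\hat\bx_m-\bx_m)\to\mathcal N(0,\bV_\rho)\quad\text{in distribution}.
\]
It uses only the data and $\tau_m$. For fixed $n$ it takes $O(m)$ operations, where arithmetic, rounding, and elementary functions have unit cost.
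\end{theorem}

A loss $\ell\ge0$ is \emph{subconvex} if its sublevel sets are closed, convex, and symmetric about zero.

\begin{theorem}[Optimality]\label{th:lower}
Let Assumption~\ref{as:noise} hold, and let $\mu$ be as in Assumptions~\ref{as:dep} and~\ref{as:geo}. For every estimator sequence $\check\bx_m$ and every subconvex loss $\ell$,
\[
\sup\ \limsup_{m\to\infty}\ \E\,\ell\big(\sqrt m(\check\bx_m-\bx_m)\big)\ \ge\ \int\ell\,d\mathcal N(0,\bV_\rho).
\]
The supremum is over all $\mu$-deployments and all sequences $\bth_m=\bth^o+\bv/\sqrt m$ with $\bv\in\R^{n+1}$.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor}
Let Assumptions~\ref{as:noise}--\ref{as:geo} hold, and let $r_{\min}$ be the distance from $\bx^o$ to the support of $\mu$.
\begin{enumerate}
\item[$(i).$] If $\lim\tau_m\sqrt{\log m}$ is zero or less than $\pi r_{\min}/2$, then $\sqrt m(\hat\bx_m-\bx_m)\to\mathcal N(0,\sigma_o^2\bM^{-1})$ for every $\mu$-deployment and every $\bth_m=\bth^o+O(m^{-1/2})$.
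\item[$(ii).$] Suppose that $\lim\tau_m\sqrt{\log m}>\pi r_{\min}/2$ and that $\mu$ gives no mass to the ray from $\bx^o$ through the reference sensor. Then no estimator has the property in $(i)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case $(i)$, $\mu\{r\le\rho\}=0$. So Theorem~\ref{th:upper} applies, and the last term of \eqref{F} vanishes.

In case $(ii)$, $\mu\{r<\rho\}>0$, and $\bg$ vanishes only on the stated ray. The upper left block $\bF_{11}$ of $\bF_\rho$ therefore satisfies $\bF_{11}\preceq\bM/\sigma_o^2$ without equality. Since $\bV_\rho\succeq\bF_{11}^{-1}$, we get ${\rm tr}\,\bV_\rho>\sigma_o^2\,{\rm tr}\,\bM^{-1}$. Apply Theorem~\ref{th:lower} to $\ell=\min(\|\cdot\|^2,C)$ with $C$ large.
\end{proof}

\section{A Two-Step Estimator}\label{sec:two}
The first step finds a $\sqrt m$-consistent estimate of $\bth$. The second is one scoring iteration with a nearly unbiased substitute for $\bS$. We discard observations outside $[-\log m,\log m]^{n+1}$, and we return zero if an operation below is undefined. Both events have vanishing probability.

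\subsection{Preliminary estimation of the location and the noise variance}
Let $(\bW,W_0)\sim\mathcal N(0,{\bf I}_{n+1})$ be auxiliary, and let $\E_W$ integrate over it with the data fixed. Define
\[
\Phi(\bth)=\frac1m\sum_{i=1}^m\E_W\big[q_\bx(\bb_i+\jmath\tau_m\bW,\,d_i+\jmath\sigma W_0)^2\big],
\]
where $q_\bx$ is extended to complex arguments as a polynomial. The function $\Phi$ is a polynomial in $(\bx,\|\bx\|,\sigma^2)$. It depends on the data only through sample moments of degree at most four.

\noindent{\bf Step 1.} Round each $\bb_i$ to the nearest point $\bar\bb_i$ of the lattice $(\log m)^{-1}\mathbb Z^n$. Minimize $m^{-1}\sum_i(d_i-f(\bar\bb_i,\bx))^2$ over the points $\bx$ of that lattice with $\|\bx\|\le\log m$. Take the minimizer and the minimum as initial values of $\bx$ and $\sigma^2$, and run $\lceil\log m\rceil$ Newton iterations on the system $\nabla_\bx\Phi=0$, $\Phi=0$. Round the result to $m^{-1/2}\mathbb Z^{n+1}$ and call it $\tilde\bth$.

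\begin{lemma}\label{lem:init}
Under the assumptions of Theorem~\ref{th:upper}, $\tilde\bth-\bth_m=O_p(m^{-1/2})$. Step~1 takes $O(m)$ operations.
\end{lemma}
\begin{proof}
The functions $f(\cdot,\bx)$, $\bx\in\R^n$, are $1$-Lipschitz and vanish at the origin. They thus form a totally bounded family in the uniform norm on each bounded set. Also $m^{-1}\sum_i\|\bar\bb_i-\ba_i\|^2\to0$ in probability. By a finite covering and Chebyshev's inequality, the least-squares criterion converges in probability, uniformly in $\bx$, to $\sigma_o^2+\E_\mu[(f(\ba,\bx)-f(\ba,\bx^o))^2]$. Assumption~\ref{as:geo} now shows that the initial value is consistent.

The vector $\be_i+\jmath\bW$ is circularly symmetric, so the position error cancels from the mean of any polynomial. Put $\delta=\sigma^2-\sigma_m^2$, $q_i=q_\bx(\ba_i,f(\ba_i,\bx_m))$, and $t_i=f(\ba_i,\bx_m)+\|\bx\|$. Then
\[
\E\Phi(\bth)=\frac1m\sum_i\big[q_i^2-\delta(2q_i+4t_i^2)+3\delta^2\big].
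\]
At $\bth_m$ we have $q_i=\delta=0$, so $(\nabla_\bx\Phi,\Phi)$ has mean zero and is $O_p(m^{-1/2})$. On the noise-free data at $\bx^o$ we have $\nabla_\bx q_\bx=-2r\bg$. The Jacobian of the system at $\bth_m$ therefore converges in probability to
\[
\begin{bmatrix}8\E_\mu[r^2\bg\bg^\top]&*\\0&-4\E_\mu[r^2]\end{bmatrix},
\]
which is nonsingular. The second derivatives of the system are $O_p(1)$ uniformly near $\bth^o$. By the inverse function theorem and the local convergence of Newton's method, with probability tending to one there is a root within $O_p(m^{-1/2})$ of $\bth_m$, and each iteration at least halves the distance to it. This proves the rate, since $2^{-\log m}=o(m^{-1/2})$.

One pass over the data gives the sample moments and, for each lattice cell, the number of observations and the sum of their $d_i$. The remaining work is polylogarithmic in $m$.
\end{proof}

\subsection{The scoring iteration}
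In Section~\ref{sec:bias} we construct a function $\bpsi_m(\by;\bth)\in\R^{n+1}$ with the following properties.

\begin{theorem}\label{th:psi}
Under the assumptions of Theorem~\ref{th:upper}, with $\bth_m$ the true parameter,
\begin{align}
\max_{i\le m}\|\E\bpsi_m(\by_i;\bth_m)\|&=o(m^{-1/2}),\label{P1}\\
\frac1m\sum_{i=1}^m\E\|\bpsi_m(\by_i;\bth_m)-\bS(\ba_i,\xi_i)\|^2&\to0.\label{P2}
\end{align}
\end{theorem}

\noindent{\bf Step 2.} With $\bpsi_i=\bpsi_m(\by_i;\tilde\bth)$, let $\hat\bx_m$ consist of the first $n$ coordinates of
\begin{equation}\label{step}
\hat\bth=\tilde\bth+\Big(\sum_i\bpsi_i\bpsi_i^\top\Big)^{-1}\sum_i\bpsi_i .
\end{equation}

\begin{proof}[Proof of the limit law in Theorem~\ref{th:upper}]
As $\beta\to0$, $\|\bu\|/(e^{\beta^2}-1)=O(1/\beta)$, while $L-1$ and its $\xi$-derivatives are $O(\beta e^{C|\xi|})$. Hence $\bS$ and its first two $\xi$-derivatives are bounded by $Ce^{C|\xi|}$, uniformly for bounded $\ba$. The function $\ba\mapsto\E[\bS\bS^\top]=\E[\bS\bs^\top]$ is continuous off $\{r=0\}\cup\{r=\rho\}$, which is $\mu$-null. Its average over the sensors therefore tends to $\bF_\rho$. Lyapunov's theorem gives
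\[
{\bf Z}_m:=m^{-1/2}\sum_i\bS(\ba_i,\xi_i)\to\mathcal N(0,\bF_\rho).
\]

Let $\bth'_m=(\bx'_m,\sigma_m'^2)$ be deterministic with $\bv_m=\sqrt m(\bth'_m-\bth_m)$ bounded. Put $\xi'_i=(d_i-f(\ba_i,\bx'_m))/\sigma'_m$ and $\bpsi'_i=\bpsi_m(\by_i;\bth'_m)$. If $\bth'_m$ is the true parameter, independence and Theorem~\ref{th:psi} give
\begin{equation}\label{contig}
m^{-1/2}\sum_i[\bpsi'_i-\bS(\ba_i,\xi'_i)]=o_p(1),\qquad
\frac1m\sum_i\bpsi'_i\bpsi_i'^\top=\bF_\rho+o_p(1).
\end{equation}
Under $\bth_m$ and $\bth'_m$, the Gaussian variables $d_i$ have means and variances that differ by $O(m^{-1/2})$, and the $\bb_i$ have the same law. The two joint laws are thus contiguous, so \eqref{contig} also holds under $\bth_m$.

Under $\bth_m$ we have $\xi'_i=\xi_i+\Delta_i$, where
\[
\Delta_i=(\sigma_m/\sigma'_m-1)\xi_i-[f(\ba_i,\bx'_m)-f(\ba_i,\bx_m)]/\sigma'_m .
\]
The bracket is $O(m^{-1/2})$ for all $i$. Outside any fixed ball around $\bx^o$, it equals $\bg(\ba_i)^\top(\bx'_m-\bx_m)+o(m^{-1/2})$ uniformly. The limiting fraction of sensors inside the ball can be made arbitrarily small. Gaussian integration by parts gives $\E\,\partial_\xi\bS=\E[\xi\bS]$ and $\E[\xi\,\partial_\xi\bS]=\E[(\xi^2-1)\bS]$. By Taylor's formula and Chebyshev's inequality,
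\[
m^{-1/2}\sum_i\bS(\ba_i,\xi'_i)={\bf Z}_m+m^{-1/2}\sum_i\E[\Delta_i\,\partial_\xi\bS(\ba_i,\xi_i)]+o_p(1)
={\bf Z}_m-\bF_\rho\bv_m+o_p(1).
\]
So the iteration \eqref{step}, started at $\bth'_m$, satisfies $\sqrt m(\hat\bth-\bth_m)=\bF_\rho^{-1}{\bf Z}_m+o_p(1)$.

For each $C$, only boundedly many points of $m^{-1/2}\mathbb Z^{n+1}$ lie within $C/\sqrt m$ of $\bth_m$. By a union bound and Lemma~\ref{lem:init}, the same expansion holds with the starting point $\tilde\bth$.
\end{proof}

\section{Bias Elimination by Minimum-Phase Filtering}\label{sec:bias}
Imaginary noise removes the bias of an entire function. But the distance to the source is not entire, and imaginary noise amplifies frequency $k$ by about $e^{\tau_m^2k^2/2}$. We therefore pass functions of the distance through a filter that offsets this amplification and leaks only $o(m^{-1/2})$ onto negative distances.

\subsection{The filter}
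Put
\[
\tau_*=\max\Big(\tau_m,\frac1{\log m}\Big),\quad K=\frac{\sqrt{\log m}}{\tau_*},\quad
K'=\Big(1-\frac1{\log m}\Big)K,\quad \rho_m=\frac2\pi\tau_*^2K .
\]
Then $\tau_*\to0$ and $\rho_m\to\rho$. For $|k|<K$ define
\begin{equation}\label{H}
H(k)=\exp\Big(-\frac{\tau_*^2k^2}2+\frac{\jmath\tau_*^2}{\pi}\Big[Kk-(K^2-k^2)\,{\rm artanh}\frac kK\Big]\Big).
\end{equation}
For a smooth, real, compactly supported function $w$ on $\R$, let
\[
w^\sharp(r)=\frac1{2\pi}\int_{-K'}^{K'}H(k)\hat w(k)e^{\jmath kr}dk,\qquad
N(w)=\int(1+|k|)^{n+4}|\hat w(k)|\,dk .
\]
The function $w^\sharp$ is entire, and it is real on $\R$.

\begin{lemma}\label{lem:filter}
We have $|w^\sharp-w|\le\tau_*^2N(w)$ on $\R$. If $w$ vanishes on $(-\infty,\rho_m]$, then also
\[
|w^\sharp(r)|\le m^{-1/2}\tau_*^2N(w)\qquad\text{for all }r\le0 .
\]
\end{lemma}
\begin{proof}
For $|s|<1$, the series $s-(1-s^2)\,{\rm artanh}\,s=\sum_{l\ge1}2s^{2l+1}/(4l^2-1)$ is at most $|s|^3$ in modulus. Hence $|H(k)-1|\le\tau_*^2k^2$ for $|k|\le K'$. For $|k|>K'$ we have $1\le\tau_*^2k^2$. Fourier inversion gives the first bound.

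For ${\rm Re}\,\omega>0$ define
\[
\Psi(\omega)=\frac1\pi\int_\R\frac{\omega}{\omega^2+k^2}\cdot\frac{\tau_*^2}2\min(k^2,K^2)\,dk
=-\frac{\tau_*^2\omega^2}2+\frac{\tau_*^2}\pi\Big[K\omega+(K^2+\omega^2)\arctan\frac\omega K\Big].
\]
Its real part is the Poisson integral of $\frac12\tau_*^2\min(k^2,K^2)$, so $e^{-\Psi}$ is analytic and bounded. The function $e^{\jmath\rho_mk-\Psi(\jmath k)}$ equals \eqref{H} for $|k|<K$, and we use it to extend $H$ to $\R$. For $|k|>K'$ its modulus is at most $e^{-\tau_*^2K'^2/2}\le e\,m^{-1/2}$.

Now $e^{\jmath\rho_mk}\hat w(k)$ is the Fourier transform of a function supported in $[0,\infty)$. By the Paley--Wiener theorem \cite{pw}, the transforms of such $L^2$ functions are exactly the boundary values of the Hardy space $H^2({\rm Re}\,\omega>0)$. Multiplication by $e^{-\Psi}$ preserves this space. So $\int_\R H\hat we^{\jmath kr}dk=0$ for $r\le0$, and for these $r$,
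\[
|w^\sharp(r)|\le\frac{e\,m^{-1/2}}{2\pi}\int_{|k|>K'}|\hat w|\,dk\le m^{-1/2}\tau_*^2N(w).\qedhere
\]
\end{proof}

\subsection{The corrected score}
In this subsection $r$ and $t$ are free variables, $\beta=2r/\sigma$, and $\xi=(t-r)/\sigma$. Let $\vartheta$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/s-1/(1-s)})^{-1}$ for $0<s<1$. Put
\[
J=2+\big\lfloor\sqrt{\log(1/\tau_*)}\big\rfloor,\qquad
E_J(z)=\sum_{l=1}^J\frac{z^l}{l!},\qquad
\chi(r)=\vartheta(Jr-1)\,\vartheta(J+1-r).
\]
Then $J\to\infty$, and $\tau_*J^{CJ}\to0$ for each $C$. For $p=1,2$ define
\begin{equation}\label{target}
T_p(r,t)=\chi(r)\Big[\xi^p-\big(1-\vartheta(J(r-\rho_m))\big)(-\beta)^p\frac{E_J(-\beta\xi)}{E_J(\beta^2)}\Big],
\end{equation}
and put $T_0=T_1/r$. These three functions are polynomials in $t$ of degree at most $J$. They are taken to be zero unless $1/J\le r\le J+1$.

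Each $T\in\{T_0,T_1,T_2\}$ satisfies $T(r,r)=0$ for all $r$, and $T(r,-r)=0$ for $r\le\rho_m$. Polynomial division in $t$ gives
\begin{equation}\label{div}
T(r,t)=(t-r)w(r)+(t^2-r^2)\sum_{l=0}^{J-2}t^lw_l(r),\qquad w(r)=-\frac{T(r,-r)}{2r}.
\end{equation}
In particular $w$ vanishes on $(-\infty,\rho_m]$. On the support of $\chi$ we have $E_J(\beta^2)\ge\beta^2\ge4/(\sigma J)^2$. So the derivatives of $w$ and $w_l$ of any fixed order are at most $J^{CJ}$, and
\begin{equation}\label{norms}
N(w),\ N(w_l)\le J^{CJ},
\end{equation}
uniformly for $\sigma$ in compact subsets of $(0,\infty)$.

Let $T^\sharp$ be the right side of \eqref{div} with $w,w_l$ replaced by $w^\sharp,w_l^\sharp$. For $\bz\in\mathbb C^n$ set
\[
G_p(\bz,t)=T_p^\sharp(r,t)+T_p^\sharp(-r,t),\qquad r^2=\bz^\top\bz .
\]
The right side is entire and even in $r$, so $G_p$ is entire in $(\bz,t)$. Finally, define
\begin{equation}\label{psi}
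\bG(\bz,t)=\begin{bmatrix}-\sigma^{-1}\big(G_0\,\bz+G_1\,\bx/\|\bx\|\big)\\ G_2/(2\sigma^2)\end{bmatrix},\qquad
\bpsi_m(\by;\bth)=\E_W\bG\big(\bb-\bx+\jmath\tau_m\bW,\ d+\|\bx\|+\jmath\sigma W_0\big).
\end{equation}
The expectation exists because $\bG$ is of exponential type. It is real by symmetry.

\begin{proof}[Proof of Theorem~\ref{th:psi}]
Take $\bth=\bth_m$, $\bz_i=\ba_i-\bx_m$, and $r_i=\|\bz_i\|$. The argument of $\bG$ in \eqref{psi} is $(\bz_i,r_i)$ plus a circularly symmetric Gaussian vector. By the mean value property, $\E\bpsi_m(\by_i;\bth_m)=\bG(\bz_i,r_i)$. From \eqref{div},
\[
T^\sharp(r_i,r_i)+T^\sharp(-r_i,r_i)=2r_i\,w^\sharp(-r_i).
\]
By Lemma~\ref{lem:filter} and \eqref{norms}, this is $O(m^{-1/2}\tau_*^2J^{CJ})$. This proves \eqref{P1}.

For \eqref{P2}, note that each coordinate of $\bG$ is a sum of $O(J)$ bounded multiples of terms $t^lA(\bz)$ with $l\le J$ and
\[
A(\bz)=P(\bz)\big[r^\alpha w_*^\sharp(r)+(-r)^\alpha w_*^\sharp(-r)\big].
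\]
Here $\alpha\in\{0,1,2\}$, $P$ is $1$ or a coordinate of $\bz$, and $w_*$ is one of the coefficient functions in \eqref{div}. Thus
\begin{equation}\label{Ak}
A=\frac1{2\pi}\int_{-K'}^{K'}H\hat w_*A_k\,dk,\qquad
A_k(\bz)=P(\bz)\big[r^\alpha e^{\jmath kr}+(-r)^\alpha e^{-\jmath kr}\big].
\end{equation}
We have $|r|\le\|\bz\|$ and
\[
({\rm Im}\,r)^2=\tfrac12\big(|\bz^\top\bz|-{\rm Re}\,\bz^\top\bz\big)\le\|{\rm Im}\,\bz\|^2 .
\]
Hence $|A_k(\bz)|\le2(1+\|\bz\|)^3e^{|k|\|{\rm Im}\,\bz\|}$. Cauchy's estimate with radius $1/(1+|k|)$ gives the same bound for $\nabla A_k$ with an extra factor $C(1+|k|)$. Therefore
\[
|A_k(\bz_i+\tau_m\be_i+\jmath\tau_m\bW)-A_k(\bz_i)|
\le C\tau_m(1+|k|)(1+\|\be_i\|)^4(1+\|\bW\|)^4e^{\tau_m|k|\|\bW\|}.
\]
In polar coordinates, $\E[(1+\|\bW\|)^4e^{s\|\bW\|}]\le C(1+s)^{n+3}e^{s^2/2}$ for $s\ge0$. Also $|H(k)|e^{\tau_m^2k^2/2}\le1$ for $|k|\le K'$. Integrating over $k$ gives
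\[
|\E_WA(\bz_i+\tau_m\be_i+\jmath\tau_m\bW)-A(\bz_i)|\le C\tau_mN(w_*)(1+\|\be_i\|)^4 .
\]
By Lemma~\ref{lem:filter} and $w_*(-r_i)=0$, we have $A(\bz_i)=P(\bz_i)r_i^\alpha w_*(r_i)+O(\tau_*^2N(w_*))$. The accompanying factor $\E_W(r_i+\sigma_m\xi_i+\jmath\sigma_mW_0)^l$ is independent of $\be_i$ and has $L^2$ norm at most $J^{CJ}$.

It follows that, with an $L^2$ error $O(\tau_*J^{CJ})=o(1)$ uniformly in $i$, we may replace $\bz$ in \eqref{psi} by $\bz_i$ and $G_p$ by $T_p(r_i,\cdot)$. The expectation over $W_0$ then turns each $\xi^l$ in \eqref{target} into ${\rm He}_l(\xi_i)$. The resulting vector is $\big(Y_1\nabla_\bx f(\ba_i,\bx_m)/\sigma_m,\ Y_2/(2\sigma_m^2)\big)$, where, with $\beta=2r_i/\sigma_m$,
\[
Y_p=\chi(r_i)\Big[{\rm He}_p(\xi_i)-\big(1-\vartheta(J(r_i-\rho_m))\big)\frac{(-\beta)^p}{E_J(\beta^2)}\sum_{l=1}^J\frac{(-\beta)^l}{l!}{\rm He}_l(\xi_i)\Big].
\]
The last sum has squared $L^2$ norm $E_J(\beta^2)$, and $\beta^{2p}\le2E_J(\beta^2)$. So the $Y_p$ are uniformly bounded in $L^2$. The sum converges in $L^2$ to $e^{-\beta\xi_i-\beta^2/2}-1$, uniformly for bounded $\beta$.

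For each $\epsilon>0$, the vector is thus within $o(1)$ of $\bS(\ba_i,\xi_i)$ in $L^2$, uniformly over the sensors whose distance from $\bx^o$ differs from both $0$ and $\rho$ by more than $\epsilon$. By weak convergence, the upper limit of the fraction of other sensors tends to zero with $\epsilon$. This proves \eqref{P2}.
\end{proof}

\subsection{Time complexity}
To finish the proof of Theorem~\ref{th:upper}, we compute all the $\bpsi_i$ in $O(m)$ operations with error $O(1/m)$. Such an error does not affect \eqref{contig}.

By \eqref{Ak}, $\bpsi_m$ is a polynomial in $d$ of degree at most $J$. Its coefficients are integrals of explicit functions over $n+2$ variables: the argument of $w_*$, the frequency $k$, and $\bW$. We have $\tau_m|k|\le\sqrt{\log m}$ and
\[
|H(k)|e^{\tau_m|k|\|\bW\|-\|\bW\|^2/2}\le e^{-(\|\bW\|-\tau_m|k|)^2/2}.
\]
So restricting $\bW$ to $[-\log m,\log m]^n$ causes an error $o(1/m)$. Moreover $K\le(\log m)^{3/2}$, $1-K'/K=1/\log m$, and $J=O(\sqrt{\log\log m})$. For $\bth$ near $\bth^o$ and $\by\in[-\log m,\log m]^{n+1}$, every derivative of fixed order of the integrands, in $\by$ and in the integration variables, is therefore at most $m^{o(1)}$.

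Use the mesh $m^{-1/(4n+6)}$ in all $2n+3$ variables, with composite product quadrature and piecewise polynomial interpolation in $\by$ of degree $4n+6$. The error is $O(1/m)$. Building the interpolation table for $\bth=\tilde\bth$ takes $m^{1/2+o(1)}$ operations. Each $\bpsi_i$ then takes $O(1)$ operations. Together with Lemma~\ref{lem:init}, this completes the proof of Theorem~\ref{th:upper}.

\section{The Matching Lower Bound}
The next lemma imitates a Gaussian by a signed mixture of Gaussians whose centers all lie to one side of it. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mix}
Let $0<r_1<2h/\pi$. There is $R>r_1$ such that, for all small $\tau>0$, some finitely supported signed measure $\nu$ on $(r_1,R]$ satisfies
\[
\|\nu\|_1\le e^{h^2/(2\tau^2)},\qquad |\varphi_\tau-\nu*\varphi_\tau|\le\tau^2\,U*\varphi_\tau\quad\text{on }\R,
\]
where $U$ is the uniform distribution on $[-R,R]$. In particular $|1-\nu(\R)|\le\tau^2$.
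\end{lemma}

We also use the H\'ajek--Le Cam minimax theorem in the following form.

\begin{lemma}[{\cite[Theorem~3.11.5]{vw}}]\label{lem:lam}
Let $\bF\succ0$. Suppose that for each $\bv\in\R^{n+1}$, under $P_{m,0}$,
\[
\log\frac{dP_{m,\bv}}{dP_{m,0}}=\bv^\top{\bf Z}_m-\tfrac12\bv^\top\bF\bv+o_p(1),\qquad{\bf Z}_m\to\mathcal N(0,\bF).
\]
Let $\bx_m=\bx^o+[\bv]_{1:n}/\sqrt m$, and let $\bV$ be the upper left $n\times n$ block of $\bF^{-1}$. Then every estimator sequence and every subconvex loss satisfy
$\sup_\bv\limsup_m\E_{m,\bv}\,\ell(\sqrt m(\check\bx_m-\bx_m))\ge\int\ell\,d\mathcal N(0,\bV)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By monotone convergence we may assume that $\ell$ is bounded. Suppose first that $\rho>0$. Fix $0<r_0<r_1<\rho$ and $h\in(\pi r_1/2,\pi\rho/2)$, and let $\mathcal K=\{\ba:r_0\le r\le r_1\}$. Define $\bS_{\mathcal K}$ and $\bF_{\mathcal K}$ by \eqref{S} and \eqref{F} with $\mathcal K$ in place of $\{r<\rho\}$.

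Take $\nu$ and $U$ from Lemma~\ref{lem:mix} with $\tau=(\tau_m^{-2}+\sigma_o^{-2})^{-1/2}$. Since $\tau/\tau_m\to1$, there is $h'>h$ with $\log m\ge h'^2/\tau^2$ for large $m$. Hence
\begin{equation}\label{small}
m^{-1/2}\|\nu\|_1=o(\tau).
\end{equation}

\emph{A random deployment.} Let the parameter be $\bth_m=\bth^o+\bv/\sqrt m$. Independently for each sensor, draw a label $\ba\sim\mu$. If $\ba\notin\mathcal K$, put the sensor at $\ba$. If $\ba\in\mathcal K$, put it at $\ba(s)=\ba-s(\ba-\bx^o)/r$, where $s$ has the law
\[
\lambda_\bv=(1-2\tau)\delta_0+\tau U+\tau\frac{|\nu|}{\|\nu\|_1}+\frac c{\sqrt m}\big(\nu-\nu(\R)\delta_0\big),
\qquad c=-\frac{\bv^\top\bu}{e^{\beta^2}-1}.
\]
The coefficient $c$ is bounded on $\mathcal K$. By \eqref{small}, $\lambda_\bv$ is a probability measure for large $m$. We can write $\lambda_\bv=\kappa_\bv\delta_0+\lambda'_\bv$, where $\kappa_\bv=1-O(\tau)$, $0\le\lambda'_\bv\le2\lambda'_0$, and $\lambda'_0$ has mass $2\tau$. Let $P_{m,\bv}$ be the joint law of all labels and observations.

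\emph{The mirror image.} Write $\phi_{\ba,\bth}$ for the density of $\by$ from a sensor at $\ba$, and put $\phi_\ba=\phi_{\ba,\bth^o}$. For $\ba\in\mathcal K$, let $\tilde\phi_s$ be the Gaussian density with the covariance of $\phi_\ba$ and the mean $(\ba(s),\,s-r-\|\bx^o\|)$. Then $\tilde\phi_0=L\phi_\ba$, and $\tilde\phi_s=\phi_{\ba(s)}$ for $s\ge r$. The second identity holds in particular on the support of $\nu$.

The mean of $\tilde\phi_s$ is affine in $s$. Completing the square gives $\tilde\phi_s(\by)=B(\by)\varphi_\tau(X(\by)-s)$, with $B>0$ and $X$ independent of $s$. Lemma~\ref{lem:mix} therefore yields
\begin{equation}\label{mirror}
\Big|\int\phi_{\ba(s)}d\nu(s)-L\phi_\ba\Big|\le\tau^2\int\tilde\phi_s\,dU(s).
\end{equation}

\emph{Expansion of the density.} Let $p_\bv$ be the density of $\by$ given the label $\ba$, and put $\|k\|_*^2=\int k^2/p_0\,d\by$. For $\ba\in\mathcal K$,
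\begin{equation}\label{three}
\sqrt m(p_\bv-p_0)=\kappa_\bv\sqrt m(\phi_{\ba,\bth_m}-\phi_\ba)
+\sqrt m\int(\phi_{\ba(s),\bth_m}-\phi_{\ba(s)})\,d\lambda'_\bv
+c\Big(\int\phi_{\ba(s)}d\nu-\nu(\R)\phi_\ba\Big).
\end{equation}
Since $p_0\ge\phi_\ba/2$, differentiability of the Gaussian family shows that the first term is $\bv^\top\bs\,\phi_\ba+o(1)$ in $\|\cdot\|_*$.

For the other terms we use the Cauchy--Schwarz inequality in the form
\[
\frac{(\int k_s\,d\lambda)^2}{\int\phi_{\ba(s)}d\lambda}\le\int\frac{k_s^2}{\phi_{\ba(s)}}\,d\lambda\qquad(\lambda\ge0).
\]
With $\lambda=\lambda'_0$, it shows that the second term has squared norm $O(\tau)$. Next take $\lambda=U$. We have $p_0\ge\tau\int\phi_{\ba(s)}dU$ and $\int\tilde\phi_s^2/\phi_{\ba(s)}\,d\by\le e^{4(R+r_1)^2/\sigma_o^2}$. So the right side of \eqref{mirror} has squared norm $O(\tau^3)$, and the third term is $c(L-1)\phi_\ba+o(1)$.

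For $\ba\notin\mathcal K$ only the first term of \eqref{three} occurs, with $\kappa_\bv=1$. All these norms are bounded uniformly on the support of $\mu$. Dominated convergence gives
\[
\E_\mu\big\|\sqrt m(p_\bv-p_0)-\bv^\top\bS_{\mathcal K}\,\phi_\ba\big\|_*^2\to0 .
\]

\emph{The minimax bound.} Put ${\bf X}=\bS_{\mathcal K}\phi_\ba/p_0$. The ratio $\phi_\ba/p_0$ is at most $2$ and tends to one in $\phi_\ba$-probability. So under $P_{m,0}$, ${\bf X}$ has bounded fourth moments and $\E[{\bf X}{\bf X}^\top]\to\bF_{\mathcal K}$. We have shown that the mean-zero variable $\sqrt m(p_\bv/p_0-1)$ equals $\bv^\top{\bf X}+o(1)$ in $L^2$. In particular $\E{\bf X}\to0$, and the squares of these variables are uniformly integrable. A second-order expansion of the logarithm and Lyapunov's theorem give the hypothesis of Lemma~\ref{lem:lam}, with ${\bf Z}_m=m^{-1/2}\sum_i({\bf X}_i-\E{\bf X})$ and $\bF=\bF_{\mathcal K}$.

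It remains to make the deployment deterministic. For fixed $\bv$, the sensor positions are i.i.d.\ in a fixed ball, and their law is within $O(\tau)$ of $\mu$ in total variation. For some $\epsilon_m\to0$, their sample distribution is thus within Prokhorov distance $\epsilon_m$ of $\mu$ with probability tending to one. Since $\ell$ is bounded, some realization in this event has conditional risk at least the average risk minus $o(1)$. Choosing one such realization for each $m$ gives a $\mu$-deployment.

Finally, let $r_0\downarrow0$ and $r_1\uparrow\rho$, so that $\bF_{\mathcal K}\to\bF_\rho$. If $\rho=0$, take $\mathcal K=\emptyset$. The $\bb_i$ are then ancillary given the labels, and the same argument applies to the densities of the $d_i$.
\end{proof}

\section{Examples}
The two comparisons below are analytical. We report no simulations.

\subsection{Uncorrected least squares}
Suppose the sensors stay a fixed distance away from $\bx^o$, and the $\bb_i$ are inserted into the GN iteration of \cite{zeng} in place of the $\ba_i$. The Laplacian of $f(\cdot,\bx^o)$ is $(n-1)/r$, and $\bg$ is constant along rays from $\bx^o$. A Taylor expansion of the normal equations at the true position gives
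\[
\frac1m\sum_i\E\big[\bg(\bb_i)\,(d_i-f(\bb_i,\bx^o))\big]=-\frac{n-1}2\,\tau_m^2\,\big(\E_\mu[\bg/r]+o(1)\big).
\]
The vector $\E_\mu[\bg/r]$ is nonzero, because $\bg^\top\bx^o<0$ whenever $\bg\ne0$. The bias of these equations is therefore $o(m^{-1/2})$ only if $\tau_m=o(m^{-1/4})$. In contrast, Corollary~\ref{cor} allows $\tau_m=c/\sqrt{\log m}$ for every $c<\pi r_{\min}/2$.

\subsection{A circular array}
Let $n=2$, and let $\mu$ be uniform on a circle of radius $r$ centered at the source. Assumption~\ref{as:geo} holds, although the sensors lie on a conic. With $\bar\bx=\bx^o/\|\bx^o\|$, we have $\bM={\bf I}_2/2+\bar\bx\bar\bx^\top$ and $\E_\mu\bg=-\bar\bx$. The direction orthogonal to $\bar\bx$ decouples in \eqref{F}, and its optimal asymptotic variance is
\[
2\sigma_o^2\quad\text{if }\rho<r,\qquad\qquad
2\sigma_o^2\Big(1-\frac{\beta^2}{e^{\beta^2}-1}\Big)^{-1}\quad\text{if }\rho>r .
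\]
The variance jumps by a factor of about $1.08$ when $\sigma_o=r$, and about $2.39$ when $\sigma_o=2r$. The factor is unbounded as $\sigma_o/r\to\infty$, and it is exponentially close to one when $\sigma_o\ll r$.

\section{Conclusion}
For isotropic Gaussian position errors of known level $\tau_m\to0$, and under Assumptions~\ref{as:noise}--\ref{as:geo}, we found the optimal asymptotic covariance of range-difference localization and attained it in linear time, provided the limiting deployment has no mass on the critical sphere. The radius of that sphere, $(2/\pi)\tau_m\sqrt{\log m}$ in the limit, is the group delay of a minimum-phase Gaussian filter with floor $m^{-1/2}$. The results are asymptotic, and the order $J$ of the construction grows slowly. We have not treated mass on the critical sphere, an unknown $\tau_m$, or position errors that do not vanish.

\appendices
\section{Proof of Lemma~\ref{lem:mix}}\label{app}
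\emph{A fixed polynomial.} Let $u(k)=\frac12\min(k^2,h^2)$, and consider its Poisson integral
\[
\mathcal P_\gamma u(k)=\frac1\pi\int\frac{\gamma\,u(k')}{\gamma^2+(k-k')^2}\,dk'.
\]
Both $h^2/2-u$ and the Poisson kernel are nonnegative, even, and nonincreasing on $[0,\infty)$. So $\mathcal P_\gamma u$ is smallest at $k=0$. As $\gamma\downarrow0$,
\[
\frac{\mathcal P_\gamma u(0)}\gamma\to\frac1\pi\int\frac{u(k)}{k^2}\,dk=\frac{2h}\pi>r_1 .
\]
Fix $\gamma,\eta>0$ with $\mathcal P_\gamma u\ge\gamma r_1+5\eta$.

For $0<\Delta<\pi/h$, let $u_\Delta\le u$ be the $2\pi/\Delta$-periodic function that equals $u$ on $[-\pi/\Delta,\pi/\Delta]$. The two functions differ only at distance at least $\pi/\Delta-h$ from this interval, and by at most $h^2/2$. We can thus fix $\Delta$ so small that $\mathcal P_\gamma u_\Delta\ge\gamma r_1+4\eta$ on the interval. By periodicity this holds on $\R$.

By Fej\'er's theorem there is a real polynomial $Q$ with $|{\rm Re}\,Q(e^{-\jmath\Delta k})-u_\Delta(k)|\le\eta/2$. A long enough Taylor polynomial $P$ of $e^Q$ has no zeros in the closed unit disc and satisfies
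\[
\big|\log|P(e^{-\jmath\Delta k})|-u_\Delta(k)\big|\le\eta .
\]
The function $\log|P(e^{-\Delta\omega})|$ is bounded and harmonic for ${\rm Re}\,\omega>0$, so it is the Poisson integral of its boundary values. Hence
\begin{equation}\label{inner}
\log|P(z)|\ge\gamma r_1+3\eta\qquad\text{for }|z|=e^{-\Delta\gamma}.
\end{equation}

\emph{The measure.} Let $N=\lceil\tau^{-2}\rceil$ and $D=\lfloor r_1N/\Delta\rfloor$, and write $P(z)^{-N}=\sum_lc_lz^l$. Cauchy's estimate and \eqref{inner} give $|c_l|\le e^{-3\eta N}$ for $l\le D$. The polynomial $P^N\sum_{l\le D}c_lz^l$ agrees with $1$ up to order $D$, so
\[
P(z)^N\sum_{l\le D}c_lz^l=1-\sum_{D<l\le D+N\deg P}\nu_lz^l
\]
with real $\nu_l$. Let $\nu$ have mass $\nu_l$ at $l\Delta/N$. It is supported in $(r_1,R_0]$, where $R_0=r_1+\Delta\deg P$. Taking $z=e^{-\jmath\Delta k/N}$ gives, for small $\tau$,
\begin{equation}\label{freq}
|1-\hat\nu(k)|\le(D+1)e^{-2\eta N}e^{Nu(k/N)}
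\le e^{-\eta/\tau^2}\exp\Big(\tfrac12\min\big(\tau^2k^2,\,h^2/\tau^2\big)\Big).
\end{equation}
There are $O(\tau^{-2})$ coefficients $\nu_l$, and each is bounded by the supremum of the left side of \eqref{freq}. Thus $\|\nu\|_1\le e^{h^2/(2\tau^2)}$ for small $\tau$.

\emph{The pointwise bound.} Put $R=R_0+h+2$. Fourier inversion and \eqref{freq} give
\[
|\varphi_\tau-\nu*\varphi_\tau|\le\frac{e^{-\eta/\tau^2}}{2\pi}\int\min\big(1,e^{h^2/(2\tau^2)-\tau^2k^2/2}\big)dk\le C\tau^{-2}e^{-\eta/\tau^2}.
\]
On $[-R,R]$ we have $U*\varphi_\tau\ge1/(5R)$ for small $\tau$, so the claim holds there.

At a point with $|s|=R+z$ and $z>0$, we have $U*\varphi_\tau(s)\ge\varphi_\tau(z+1)/(2R)$, whereas
\[
|\varphi_\tau(s)-\nu*\varphi_\tau(s)|\le(1+\|\nu\|_1)\,\varphi_\tau(z+h+2)\le2e^{-1/(2\tau^2)}\varphi_\tau(z+1).
\]
So the claim holds there too. Integrating it over $\R$ gives $|1-\nu(\R)|\le\tau^2$. \hfill$\square$

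\end{document}
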